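# Traversing Itemset Lattices with Exact Upper Bounds: A Dichotomy for Forbidden Subtables

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask on which databases the most significant association rule for a fixed conclusion can be found in polynomial time, with no limit on support or rule length. We answer this for every class of databases defined by finitely many forbidden subtables. Regard the zeros of a table as edges between items and transactions. Suppose that the forbidden list contains a forest of paths and subdivided claws centered at items, and also such a forest centered at transactions. Then a convex metric such as the chi-squared value can be maximized exactly over the supersets of any itemset in polynomial time, and the significant rules can be listed best first with polynomial delay. For every other finite list, maximizing the chi-squared value is NP-hard. The tractable side also covers binary polynomial optimization and weighted set cover. The degree of the polynomial depends on the list and is very large.

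**Categories and Subject Descriptors:** H.2.8 [Database Applications]: Data Mining

## 1. MOTIVATING EXAMPLE

A database is a 0/1 table with $n$ transactions as rows and $d$ items as columns. Each transaction also has a label, kept outside the table, which says whether a fixed conclusion $C$ holds. We call the transaction *positive* if it does and *negative* otherwise. We want itemsets $I$ for which the rule $I\Rightarrow C$ has a large chi-squared value.

| $a_1$ | $a_2$ | $a_3$ | label |
|---|---|---|---|
| 0 | 1 | 1 | + |
| 0 | 1 | 1 | − |
| 1 | 0 | 1 | + |
| 1 | 0 | 1 | − |
| 1 | 1 | 0 | + |
| 1 | 1 | 0 | − |

*Table 1: A database with no correlated itemset*

Extend Table 1 to $d$ items and $2d$ transactions. Every itemset then has chi-squared value zero. However, the upper bound of Morishita and Sese [17] for the supersets of a $k$-itemset is $2d(d-k)/(d+k)$. For $d\ge6$, at least half of all itemsets survive pruning at the 95% cutoff 3.84.

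### Statistical metric pruning and its variants

The bound of [17] is the best one that uses only the two class counts of an itemset. Later work extended it to other settings and sharpened it with further information [11; 18]. Morishita and Sese also proved that finding the optimal rule is NP-hard. This leaves open which databases are really difficult. Table 1 is not, although pruning fails on it.

### Forbidden subtables

DEFINITION 1.1. The *absence graph* of a table is the bipartite graph that joins item $a$ to transaction $b$ when $b$ lacks $a$. A table *contains* a table $F$ if $F$ results from deleting and permuting rows and columns. It is *$\mathcal F$-free* if it contains no member of $\mathcal F$.

A *subdivided claw* is a tree made of three paths that leave a common center. A table is an *item forest* if every component of its absence graph is a path or a subdivided claw centered at an item. A *transaction forest* is defined in the same way, with transactions as centers. □

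We show that, for finite $\mathcal F$, the optimal rule of an $\mathcal F$-free database can be found in polynomial time if $\mathcal F$ contains a forest of each kind. Otherwise the problem is NP-hard. In particular, unless P = NP, forbidding a single table helps exactly when its zeros form disjoint paths.

For instance, the extensions of Table 1 avoid a row of two zeros, which is a path. Forbidding only a row of three zeros leaves the problem NP-hard.

## 2. ENUMERATION

Following [17], the *stamp point* of $I$ is $(x(I),y(I))$. Here $x(I)$ counts the transactions that contain $I$, and $y(I)$ is the sum of their labels. Labels are 0 or 1, or rational numbers in the case of a numeric target.

A *convex metric* is a convex function of the stamp point whose values can be compared with each other, and with a cutoff, in polynomial time. The chi-squared value, the Gini index and the interclass variance are examples [17].

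- **Item-wise Enumeration Problem:** Given a cutoff $\tau$, list all rules $I\Rightarrow C$ whose metric is at least $\tau$.

The ideal pruning bound is the true maximum of the metric over the itemsets below a search node. With this bound, every visited node leads to an answer. The itemsets below a node are described by a subtable, and subtables of $\mathcal F$-free tables are $\mathcal F$-free. It therefore suffices to solve the next problem.

## 3. OPTIMIZATION

- **Optimization Problem:** Find a rule $I\Rightarrow C$ that maximizes the metric.

Convexity reduces this to a linear objective.

- **Linear Problem:** Given rational weights $\omega$ on items and transactions, maximize
$$val(I)=\sum_{a\in I}\omega(a)+\sum_{b\supseteq I}\omega(b).$$

This is binary polynomial optimization, with one variable for each item and one monomial for each transaction. Weighted set cover is the case of negative item weights and large negative transaction weights.

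Polynomial algorithms are known for $\beta$-acyclic instances [6], for bounded incidence treewidth [5], and for related elimination conditions [7]. They are also known when induced matchings are bounded, since there are then only polynomially many closed itemsets [3].

The closest work on long forbidden paths and claws concerns maximum independent sets. It gives *quasi-polynomial* algorithms by branching [9; 19; 10]. Our bound is polynomial, and we know of no earlier polynomial bound for the Linear Problem even when only one arbitrarily long path is forbidden.

Our algorithm guesses a constant number of simple facts about the optimum and splits the table into independent parts. The difficulty is that such facts accumulate as the splitting is repeated. We show that old facts can always be exchanged for a bounded number of new ones. Each exchange lengthens an induced path, and the forbidden claws limit how often this can happen.

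Several ingredients come from elsewhere:

- Finding a vertex that meets many paths is the basis of [9; 19].
- Combining the minimax theorem with VC-dimension follows [4; 16].
- Dynamic programming over guessed separators is in the spirit of [1].
- Growing an induced path outside a shrinking set goes back to Gyárfás [12].
- The hardness proof uses the classical subdivision argument [2; 20].

The exchange argument of Sections 4.3 and 4.4 is, to our knowledge, new.

## 4. MAIN RESULTS

THEOREM 4.1. *Let $\mathcal F$ be a fixed finite set of tables.*

*(a) Suppose that $\mathcal F$ contains an item forest and a transaction forest, possibly the same table. Then, on $\mathcal F$-free databases, the Linear Problem is solvable in polynomial time. So is the Optimization Problem for every convex metric, and the significant rules can be listed in nonincreasing order of the metric with polynomial delay.*

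*(b) Otherwise, the Optimization Problem for the chi-squared value is NP-hard on $\mathcal F$-free databases. Under the Exponential Time Hypothesis, it has no $2^{o(n+d)}$-time algorithm on them.*

Part (b) is proved in Appendix B. Part (a) is derived in Section 4.5 from the next theorem.

Two vertex sets *touch* if they intersect or are joined by an edge. Otherwise they are *apart*. Let $S_t$ be the subdivided claw with $t$ vertices on each leg.

THEOREM 4.2. *For fixed $s,t\ge1$, the Linear Problem is solvable in polynomial time when the absence graph $G$ has no $s$ pairwise apart induced copies of $S_t$.*

Sections 4.1–4.4 prove Theorem 4.2. "Constant" means depending only on $s$ and $t$. We write $N(K)$ for the vertices outside $K$ that have a neighbor in $K$, and $N[K]=K\cup N(K)$. A vertex set is identified with the subgraph it induces. Put
$$L=t+1,\qquad r=3L+1,\qquad \sigma=\max(s,3L+3),\qquad \eta=\frac1{8\sigma^2r^2}.$$

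Scale the weights to integer multiples of $2^d$ and add $2^{i-1}$ to the weight of the $i$-th item. All itemsets now have distinct values. Let $I^*$ be the optimum, which is also optimal for the original weights.

### 4.1 Atoms and Cuts

DEFINITION 4.1. Given a constant $q$, an *atom* is a set of one of three types:

1. $N[a]$, for an item $a$;
2. $\{a\}$, for an item $a$;
3. all items adjacent to at least $h$ entries of a list of at most $q$ transactions, where $1\le h\le q$ and entries may repeat.

An atom of type 1 is *valid* if $a\in I^*$. An atom of type 2 or 3 is *valid* if it is disjoint from $I^*$. A *$k$-cut* is a union of at most $k$ valid atoms. The *cost* $\kappa(Z)$ of a vertex set $Z$ is the least $k$ such that $Z$ lies in a $k$-cut. □

There are polynomially many atoms. Cost is monotone and subadditive, and every single item has cost 1.

PROPOSITION 4.1. *There are constants $q,z\ge1$ and a positive integer function $f$, depending only on $s$ and $t$, with the following properties.*

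*(i) Every distribution $\nu$ on transactions has a list of at most $q$ transactions in which the frequency of each $N(a)$ differs from $\nu(N(a))$ by less than $\eta/2$.*

*(ii) Every distribution on vertices has a list of at most $z$ vertices from its support in which the frequency of each atom differs from its probability by less than $\eta/8$.*

*(iii) Let $\mathcal R$ be a family of sets of at most $k$ vertices, and let $\gamma>0$. Suppose that, for every distribution on $\mathcal R$, some valid atom meets a random member with probability at least $\gamma$. Then some $f(k,\gamma)$-cut meets every member.*

PROOF. See Appendix A. □

LEMMA 4.1. *Consider a distribution on connected sets of between 2 and $r$ vertices. If two independent samples touch with probability at least $1/\sigma^2$, then some valid atom meets a sample with probability at least $\eta$.*

PROOF. Let $P,P'$ be the samples. If they touch, an item of one is adjacent to a transaction of the other. This holds also when they share a vertex, because that vertex has a neighbor in $P'$. By symmetry, an item of $P$ is adjacent to a transaction of $P'$ with probability at least $1/(2\sigma^2)$.

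Let $\nu$ be the law of a uniformly chosen transaction of $P'$. A fixed item $a$ has a neighbor in $P'$ with probability at most $r\,\nu(N(a))$. Hence, with $a$ ranging over items,
$$E\Big[\max_{a\in P}\nu(N(a))\Big]\ \ge\ \frac1{2\sigma^2r^2}=4\eta .$$
So, with probability at least $2\eta$, the set $P$ has an item with $\nu(N(a))\ge2\eta$.

If some $a\in I^*$ has $\nu(N(a))\ge\eta$, take the atom $N[a]$. Otherwise take the list of Proposition 4.1(i), and the atom of all items adjacent to at least a $3\eta/2$ fraction of it. This atom avoids $I^*$ and contains every item with $\nu(N(a))\ge2\eta$. □

Put $g_0=f(r,\eta)$.

COROLLARY 4.1. *Suppose that a family of connected sets of between 2 and $r$ vertices has no $\sigma$ pairwise apart members. Then some $g_0$-cut meets every member.*

PROOF. For any distribution on the family, two of any $\sigma$ samples touch. Thus two independent samples touch with probability at least $1/\sigma^2$. Apply Lemma 4.1 and Proposition 4.1(iii). □

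We fix the remaining constants:
$$w=f(1,\eta/8),\qquad g=zg_0+f(z^2L,\eta/2),\qquad c_0=g+Lw,$$
$$c_1=L(w+g)+c_0+g,\qquad M=c_1+L(w+g)+3g.$$

### 4.2 The Algorithm

A *guess* is a collection of at most $M$ atoms, valid or not. Its *forced items* are the items $a$ of its type 1 atoms. The number $\Gamma$ of guesses is polynomial. For a vertex set $K$, let $val_K(J)$ be the value of $J\cap K$ in the instance induced by $K$.

```
Pool := { empty itemset };
repeat Γ(n+d)+1 times begin
    for each guess, with union X, begin
        J := the forced items of the guess;
        for each component K of G − X
            choose J' in Pool maximizing val_K(J'),
            and add J' ∩ K to J;
    end;
    Pool := the itemsets J just formed;
end;
Return the member of Pool with the largest value;
```
*Figure 1: Algorithm for the Linear Problem*

The pool never has more than $\Gamma$ members, so the running time is polynomial.

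LEMMA 4.2. *If $X$ is a cut and $K$ is a component of $G-X$, then $I^*\cap K$ is the unique maximizer of $val_K$ among itemsets in $K$.*

PROOF. Replace $I^*\cap K$ by another itemset $J\subseteq K$. A transaction contains an itemset exactly when it has no neighbor in it.

Every transaction in $X$ is adjacent to a forced item, which lies outside $K$, so its status does not change. Transactions of other components have no neighbor in $K$. A transaction of $K$ is not adjacent to a forced item, and the other items of $X$ are not in $I^*$. Thus $val$ changes by exactly $val_K(J)-val_K(I^*)$, and this must be negative. □

DEFINITION 4.2. Let $\mathcal E_0$ consist of the vertex sets that contain no item. Form $\mathcal E_{i+1}$ by adding to $\mathcal E_i$ every set $K$ with this property: for some $M$-cut $X$, all components of $G-X$ that meet $K$ belong to $\mathcal E_i$. A set is *hard* if it belongs to no $\mathcal E_i$. □

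Each $\mathcal E_i$ is closed under taking subsets. Hence supersets of hard sets are hard. Every hard set contains an item.

LEMMA 4.3. *If $V(G)$ is not hard, the algorithm returns $I^*$.*

PROOF. We claim that after $i$ rounds, for every $K\in\mathcal E_i$, some member of the pool agrees with $I^*$ on $K$. This is trivial for sets in $\mathcal E_0$.

For any other $K\in\mathcal E_{i+1}$, some $M$-cut $X$ has all components meeting $K$ in $\mathcal E_i$. By induction and Lemma 4.2, the itemset formed for $X$ in round $i+1$ agrees with $I^*$ on these components. It also agrees with $I^*$ on $X$, by validity. This proves the claim.

The sets added at step $i+1$ depend only on which components of $M$-cuts lie in $\mathcal E_i$. There are at most $\Gamma(n+d)$ such components, so the sequence is constant from $i=\Gamma(n+d)+1$ on. □

It remains to show that no set is hard. By Corollary 4.1, some $g_0$-cut $X_0$ meets every induced $S_t$. Put $H=G-X_0$, so that $H$ has no induced $S_t$. **In the rest of this section and in Sections 4.3 and 4.4, neighborhoods and paths are taken in $H$.** Atoms and hardness still refer to $G$.

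LEMMA 4.4. *If $K\subseteq V(H)$ is hard and $\kappa(N(K)\cup Y)\le M-g$, then $K\setminus Y$ has a hard component.*

PROOF. Some $M$-cut $X$ contains $X_0\cup N(K)\cup Y$. Since $K$ is hard, some component of $G-X$ that meets $K$ is hard. This component lies in $K\setminus Y$, and hence in a component of $K\setminus Y$. □

### 4.3 Splitting an Expensive Boundary

A *ray from $W$* is an induced path $p_1,\dots,p_L$, disjoint from $W$, in which $p_1$ is the only vertex with a neighbor in $W$.

PROPOSITION 4.2. *No connected set of $H$ has three pairwise apart rays.*

PROOF. See Appendix A. □

LEMMA 4.5. *Let $K\subseteq V(H)$, and let $Z\subseteq N(K)$ satisfy $\kappa(Z)>w$. Then there is a $g$-cut $Y$ such that no component of $K\setminus Y$ has a neighbor of every vertex of $Z$.*

PROOF. Apply Proposition 4.1(iii) to the singletons of $Z$. Since $\kappa(Z)>w$, some distribution on $Z$ gives every valid atom probability less than $\eta/8$. By Proposition 4.1(ii), there is a list $Z_0$ of at most $z$ vertices of $Z$ in which every valid atom has frequency less than $\eta/4$.

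By Proposition 4.2 and Corollary 4.1, some $zg_0$-cut $Y_1$ meets every ray from every single vertex of $Z_0$.

A *web* is a choice, for each ordered pair $(x,x')$ of entries of $Z_0$, of a path $P_{xx'}\subseteq K$ with at most $L$ vertices that contains a neighbor of $x$ and a neighbor of $x'$. A web has at most $z^2L$ vertices.

Suppose that a component of $K\setminus Y_1$ has a neighbor of every entry of $Z_0$. In this component, take a shortest path from a neighbor of $x$ to a neighbor of $x'$. It has fewer than $L$ vertices, since otherwise it would begin with a ray from $x$ that avoids $Y_1$. Thus the component contains a web. It therefore suffices to find an $f(z^2L,\eta/2)$-cut that meets every web.

Fix any distribution on webs. Independently draw a web and two uniform entries $x,x'$ of $Z_0$, and put
$$R=\{x,x'\}\cup P_{xx'}.$$
This is a connected set of between 2 and $r$ vertices. We claim that two independent copies of $R$ touch with probability at least $1/\sigma^2$.

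Take an abstract subdivided claw with $L+1$ edges on each leg. Assign independent uniform entries of $Z_0$ to its vertices, and independent webs to its edges. Each edge then determines a copy of $R$. Write $R_{i,j}$ for the copy on the $j$-th edge of leg $i$. Copies on vertex-disjoint edges are independent.

Suppose that all copies on vertex-disjoint edges are apart. Put
$$W=R_{1,1}\cup R_{2,1}\cup R_{3,1},\qquad U_i=\bigcup_{j\ge2}R_{i,j}.$$
These four sets are connected. The sets $U_i$ are pairwise apart, and each meets $W$.

In $U_i$, take a shortest path from $R_{i,L+1}$ to $N[W]$. The sets $R_{i,j}$ with $j\ge3$ are apart from $W$, so the path ends in $R_{i,2}\cap N(W)$. Each step changes the index $j$ by at most one, so the path has at least $L$ vertices. Its last $L$ vertices form a ray from $W$. These three rays contradict Proposition 4.2.

Thus, in every outcome, the copies on some two vertex-disjoint edges touch. There are at most $\sigma$ edges, and the union bound proves the claim.

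By Lemma 4.1, some valid atom meets $R$ with probability at least $\eta$. It contains $x$ or $x'$ with probability less than $\eta/2$. Hence it meets the web with probability at least $\eta/2$. Proposition 4.1(iii) completes the proof. □

A cut may delete more than is needed. The next lemma restores vertices until each remaining new boundary vertex leads to a discarded old one.

LEMMA 4.6. *Let $K_1\subseteq K$ be nonempty connected sets, and let $Z\subseteq N(K)$. There is a connected set $K^+$ with $K_1\subseteq K^+\subseteq K$ such that:*

*(i) $N(K^+)\cap(K\cup Z)\subseteq N(K_1)$;*

*(ii) every $y\in N(K^+)\cap K$ starts an induced path $y,y_1,\dots,y_j$ with $j\ge1$, where $y_j\in Z$, the other vertices lie in $K$, and $y_1,\dots,y_j\notin N[K^+]$.*

PROOF. Let $W$ be the union of the components of $(K\cup Z)\setminus N[K_1]$ that meet $Z$. Then $W$ is apart from $K_1$. Let $K^+$ be the component of $K\setminus N[W]$ that contains $K_1$.

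Take $v\in N(K^+)\cap(K\cup Z)$. Then $v\notin W$. If $v\in Z$, this gives $v\in N(K_1)$. If $v\in K$, then $v$ has a neighbor in $W$. It would belong to $W$ unless it were in $N[K_1]$, so again $v\in N(K_1)$.

For (ii), take a shortest path from $y$ to $Z$ inside $W\cup\{y\}$. □

We call $K^+$ the *enlargement of $K_1$ in $(K,Z)$*. If $K_1$ is hard, so is $K^+$.

### 4.4 No Set Is Hard

DEFINITION 4.3. Let $x\in N(K)$. The *depth* of $x$ in $K$ is the largest $e$ for which there is an induced path $x,p_1,\dots,p_e$ with all $p_i\in K$. A *tail of length $j$* for $x$ is an induced path $x,y_1,\dots,y_j$ with all $y_i\notin N[K]$. □

When $K$ shrinks and $x$ stays on its boundary, the depth of $x$ cannot increase, and its tails remain tails. The paths of Lemma 4.6(ii) give two further facts about a vertex $y\in N(K^+)\cap K$.

- **(D)** If all vertices of $Z$ have depth at most $e$ in $K$, then $y$ has depth at most $e-1$ in $K^+$. Indeed, an induced path from $y$ into $K^+$ extends backwards through $y_1,\dots,y_j$ without creating a chord.
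- **(T)** If all vertices of $Z$ have tails of length $j'$ for $K$, then $y$ has a tail of length $j'+1$ for $K^+$. Indeed, the tail of $y_j$ has no edge to $K$ except at $y_j$, so it can be appended to $y,y_1,\dots,y_j$.

We first use depth to make a shallow part of the boundary cheap.

LEMMA 4.7. *Let $K\subseteq V(H)$ be hard and connected, with $\kappa(N(K))\le c_1+g$. Let $Z\subseteq N(K)$ consist of vertices of depth at most $L$. Then some hard connected $K'\subseteq K$ satisfies*
$$\kappa\big(N(K')\cap(K\cup Z)\big)\le Lw .$$

PROOF. Consider the hard connected sets $K'\subseteq K$ for which $N(K')\cap(K\cup Z)$ has a partition $Z_1,\dots,Z_L$ such that:

- the vertices of $Z_e$ have depth at most $e$ in $K'$;
- $Z_L\subseteq Z$, and $\kappa(Z_e)\le w+g$ for $e<L$.

The set $K$ qualifies, with $Z_L=Z$. Choose a smallest such $K'$. If every $\kappa(Z_e)$ is at most $w$, we are done.

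Otherwise let $e$ be the *least* index with $\kappa(Z_e)>w$. Apply Lemma 4.5 to $(K',Z_e)$ to obtain $Y$. We have
$$\kappa(N(K')\cup Y)\le(c_1+g)+(L-1)(w+g)+g\le M-g,$$
so $K'\setminus Y$ has a hard component $K_1$. Let $K^+$ be its enlargement in $(K',Z_e)$.

Some vertex of $Z_e$ has no neighbor in $K_1$. By Lemma 4.6(i), it has none in $K^+$, so $K^+\ne K'$. Since $K'$ is connected, the new boundary $N(K^+)\cap K'$ is nonempty. It lies in $N(K_1)\cap K'\subseteq Y$. By (D), its vertices have depth at most $e-1$, which also shows that $e\ge2$.

Restrict all classes to $N(K^+)$ and add the new boundary to $Z_{e-1}$. That class had cost at most $w$, so it now has cost at most $w+g$. Hence $K^+$ qualifies, contrary to the choice of $K'$. □

Next, boundary vertices with long tails can be made shallow at a small cost.

LEMMA 4.8. *Let $K$ be connected, and let $D\subseteq N(K)$ consist of vertices with tails of length $L$. Then some $g$-cut meets every induced path $x,p_1,\dots,p_L$ with $x\in D$ and all $p_i\in K$.*

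PROOF. By Corollary 4.1, it suffices to exclude six pairwise apart paths of this kind. Suppose that they exist, and start at $x_1,\dots,x_6$. Let $O_i$ consist of the first $L$ vertices of a tail of $x_i$, including $x_i$. By Ramsey's theorem, three of the sets $O_i$ are pairwise apart or pairwise touching.

In the first case, they are three pairwise apart rays from $K$. In the second case, their union $W$ is connected. The parts in $K$ of the three corresponding paths are then pairwise apart rays from $W$. Both cases contradict Proposition 4.2. □

THEOREM 4.3. *$V(G)$ is not hard.*

PROOF. Suppose that it is. Since $X_0$ is an $M$-cut, some component of $H$ is hard.

Consider the hard connected sets $K\subseteq V(H)$ for which $N(K)$ has a partition $Z_0,\dots,Z_L$ such that:

- the vertices of $Z_j$ have tails of length $j$;
- $\kappa(Z_j)\le w+g$ for $j<L$, and $\kappa(Z_L)\le c_0+g$.

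A hard component of $H$ qualifies, because its boundary is empty. Choose a smallest such $K$, and note that $\kappa(N(K))\le c_1$. In each of three cases we find a smaller qualifying set. Each time, the old classes are restricted to the boundary of that set.

*Case 1: $\kappa(Z_L)>c_0$.* Let $Y$ be the cut of Lemma 4.8 for $D=Z_L$. Let $K_1$ be a hard component of $K\setminus Y$, so that $\kappa(N(K_1))\le c_1+g$. The vertices of
$$Z=(Z_L\cap N(K_1))\setminus Y$$
have depth less than $L$ in $K_1$. Lemma 4.7 gives a hard connected $K_2\subseteq K_1$ with $\kappa(N(K_2)\cap(K_1\cup Z))\le Lw$.

Every other vertex of $N(K_2)\cap(K\cup Z_L)$ lies in $Y$. Therefore
$$\kappa\big(N(K_2)\cap(K\cup Z_L)\big)\le Lw+g=c_0 .$$

Let $K^+$ be the enlargement of $K_2$ in $(K,Z_L)$. By Lemma 4.6(i), the set $N(K^+)\cap(K\cup Z_L)$ also has cost at most $c_0$. In particular, $K^+\ne K$. By (T), all vertices of this set have tails of length $L$. Take it as the new $Z_L$.

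*Case 2: $\kappa(Z_L)\le c_0$, and $\kappa(Z_j)>w$ for some $j<L$.* Take the *largest* such $j$. Apply Lemma 4.5 to $(K,Z_j)$ to obtain $Y$. Let $K_1$ be a hard component of $K\setminus Y$, and let $K^+$ be its enlargement in $(K,Z_j)$.

As in Lemma 4.7, $K^+\ne K$, and the new boundary $N(K^+)\cap K$ lies in $Y$. By (T), we may add it to $Z_{j+1}$. That class had cost at most $w$, or at most $c_0$ if $j+1=L$. So it stays within its bound.

*Case 3: $\kappa(Z_L)\le c_0$, and $\kappa(Z_j)\le w$ for all $j<L$.* Since $K$ is hard, it contains an item $a$. By Lemma 4.4, $K\setminus\{a\}$ has a hard component. Its only new boundary vertex is $a$, which we add to $Z_0$.

Each case contradicts the choice of $K$. □

Theorem 4.3 and Lemma 4.3 prove Theorem 4.2.

### 4.5 Traversing Itemset Lattices

We now prove Theorem 4.1(a). Suppose that the two forests in $\mathcal F$ have at most $k$ vertices each. The item forest is an induced subgraph, respecting sides, of $k$ disjoint copies of $S_{k+1}$ centered at items. The same holds for the transaction forest, with transactions as centers.

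Among $2k-1$ pairwise apart copies of $S_{k+1}$, some $k$ have their centers on the same side. Hence Theorem 4.2 applies to all $\mathcal F$-free tables, with $s=2k-1$ and $t=k+1$.

**Optimization Problem.** Give each item weight zero, and give a transaction with label $\ell$ the weight $\alpha+\beta\ell$. The Linear Problem then maximizes $\alpha x(I)+\beta y(I)$.

We obtain the upper boundary of the convex hull of the stamp points by probing, as in [8]. Find its two endpoints using $\beta=1$ and $|\alpha|$ sufficiently large. For two consecutive known points, maximize in the direction normal to the segment between them. This either confirms the segment or finds a boundary point with a new value of $x$. Since $x\in\{0,\dots,n\}$, $O(n)$ calls suffice.

The lower boundary is found in the same way. A convex metric attains its maximum at a vertex of the hull.

**Item-wise Enumeration Problem.** A node at level $i$ of a binary search tree fixes the set $J$ chosen from the first $i$ items. Restrict the table to the transactions containing $J$ and to the later items. The stamp points of this subtable are exactly those of the itemsets below the node. We can therefore compute the exact maximum of the metric below any node.

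Keep the unexplored nodes in a priority queue ordered by this maximum. Remove the best node, and stop if its value is below $\tau$. Otherwise descend to a leaf of the same value, insert the siblings passed on the way, and output the leaf, as in [15].

Each output needs $O(d)$ bound computations and queue operations. The queue has at most $2^d$ entries, so each operation needs $O(d)$ comparisons. This completes the proof of Theorem 4.1(a). □

## 5. CONCLUSION

For every finite list of forbidden subtables, either the ideal pruning bound can be computed in polynomial time, or finding the optimal rule is NP-hard. Which case holds can be read off from the zeros of the listed tables.

The exponent of our algorithm is far too large for practical use, and we report no experiments. The theorem concerns a fixed conclusion and finite lists. It does not cover counting the significant rules, or classes defined by infinitely many subtables.

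## APPENDIX

## A. PROOFS OF PROPOSITIONS 4.1 AND 4.2

### Proposition 4.1

We use two standard facts about a finite set system of VC-dimension at most $\Delta$.

- It has at most $(j+1)^\Delta$ traces on any $j$ points [21].
- For every distribution and every $\varepsilon>0$, there is a list of points from the support in which all frequencies differ from the probabilities by less than $\varepsilon$. The length of the list is bounded in terms of $\Delta$ and $\varepsilon$ [22].

Conversely, a fixed polynomial bound on the number of traces bounds the VC-dimension.

Put $p=s(3t+1)$ and $\Delta=2p$. The neighborhoods in $G$ cannot shatter $2p$ vertices. Such vertices would lie on one side, and we could realize every bipartite graph with at most $p$ vertices per side as an induced subgraph. To do so, use $p$ of them as one side, and use the other $p$ to make the vertices chosen on the opposite side distinct. This would produce $s$ pairwise apart copies of $S_t$. Hence the neighborhoods have VC-dimension at most $\Delta$. This gives (i) and fixes $q$.

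On $j$ vertices, the trace of an atom is determined by its type, a threshold, one named vertex, and the traces of at most $q$ neighborhoods. Only polynomially many traces arise, so atoms have bounded VC-dimension. This gives (ii).

For (iii), the minimax theorem gives a distribution on valid atoms under which each member of $\mathcal R$ is met with probability at least $\gamma$. Consider the set system whose points are the valid atoms, with one set for each $R\in\mathcal R$, consisting of the atoms that meet $R$.

Fix $j$ atoms. Which of them contain a vertex is determined by its side, by whether it equals one of at most $j$ named items, and by its adjacency to at most $jq$ named vertices. This leaves at most $2(j+1)(jq+1)^\Delta$ possibilities. A set of at most $k$ vertices therefore has at most the $k$-th power of this number of possible traces.

Thus the VC-dimension is bounded in terms of $s$, $t$ and $k$. A list with error less than $\gamma$ contains an atom meeting each $R$. □

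### Proposition 4.2

Suppose that a connected set $W$ has three pairwise apart rays, with first vertices $u_1,u_2,u_3$. Put $W'=W\cup\{u_1,u_2,u_3\}$, and let $Q$ be a shortest path from $u_1$ to $u_2$ in $W'$. Extending $Q$ by the first two rays gives an induced path $Q^+$. Every vertex of $Q$ has at least $t$ vertices of $Q^+$ on each side.

If $u_3\in Q$, the rest of the third ray completes an induced $S_t$ centered at $u_3$.

Otherwise, take a shortest path in $W'$ from $u_3$ to a vertex $v$ that has a neighbor on $Q$. This path avoids $Q$, and only $v$ has neighbors on $Q^+$. Since $Q$ is shortest and $H$ is bipartite, there are two cases.

- The vertex $v$ has one neighbor on $Q$. Use that neighbor as the center.
- The vertex $v$ has exactly two neighbors on $Q$, at distance two. Replace the vertex between them by $v$, and use $v$ as the center.

In both cases, two legs follow $Q^+$. The third follows the path to $u_3$ and then the third ray. Each leg has at least $t$ vertices, and there are no chords. This contradicts the absence of an induced $S_t$ in $H$. □

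## B. NP-HARDNESS OF THE REMAINING CASES

We prove Theorem 4.1(b). Let $k\ge1$ bound the number of rows plus columns of every table in $\mathcal F$.

Vertex Cover is NP-hard on graphs of maximum degree three [23]. Under the Exponential Time Hypothesis, it has no subexponential algorithm on these graphs [13; 14]. Given such a graph, insert $2k$ new vertices into each edge. This raises the minimum size of a vertex cover by exactly $k$ per edge [20]. Let $(V,E)$ be the result, and let $c$ be the minimum size of its vertex covers.

**The database.** Create a positive transaction $b_v$ for each $v\in V$, and a negative transaction $b_e$ for each $e\in E$. For each incidence $v\in e$, create an *item of $v$* that is absent exactly from $b_v$ and $b_e$. The absence graph has maximum degree three, and all its vertices of degree three are transactions. We use this version if $\mathcal F$ contains no transaction forest.

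Otherwise $\mathcal F$ contains no item forest. In that case, for each $v$ of degree three, replace two of its items by one item that is absent from $b_v$ and from both corresponding $b_e$. Now all vertices of degree three are items.

Put $m=2|V|+|E|+1$. Add positive transactions that contain every item, and negative transactions that each lack only one new private item, until there are $m$ transactions of each label. This adds isolated vertices and isolated edges to the absence graph. The numbers of rows and columns are linear in the size of the original graph.

Every cycle of the absence graph is longer than $k$, and its vertices of degree three are more than $k$ apart. So each subtable with at most $k$ rows plus columns is a forest of the kind that $\mathcal F$ lacks. Hence the database is $\mathcal F$-free.

**The optimum.** For an itemset $I$, let $\alpha$ count the negative transactions that contain it. Let $\beta$ count the positive transactions that do not.

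Let $U$ be the set of vertices that have an item in $I$. Then $\beta=|U|$, and every edge with no end in $U$ contributes to $\alpha$. Thus $\alpha+\beta\ge c$. Also,
$$2m-\alpha-\beta\ge m-|V|>c.$$
Hence $\rho=\min(\alpha+\beta,\ 2m-\alpha-\beta)$ satisfies $c\le\rho\le m$ and $|\alpha-\beta|\le\rho$.

If $\rho=m$, the chi-squared value is zero. Otherwise it equals
$$2m\,\frac{(m-\rho)^2}{m^2-(\alpha-\beta)^2}\ \le\ 2m\,\frac{m-\rho}{m+\rho}\ \le\ 2m\,\frac{m-c}{m+c}.$$

Choose all private items together with all items of a minimum vertex cover. This gives $\alpha=0$ and $\beta=c$, so both inequalities are tight. The optimal chi-squared value therefore determines $c$, which proves both assertions of Theorem 4.1(b). □
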